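# Survival and Seasonal Succession of Competing Viruses in a Discrete-time Layered-network Epidemics Model with Weak, Slowly Decaying Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which viruses survive in the discrete-time multi-virus networked SIWS (susceptible-infected-water-susceptible) model when a high season alternates with a low season in which every virus is subcritical. The results require weak transmission through the resources, slow pathogen decay and long seasons. The resource-free high-season model is assumed to have a unique non-degenerate outcome for each set of viruses, and no cycles. For periodic seasons and generic decay rates, an explicit finite recursion gives the survivors from every positive initial condition, and they return each season in a fixed sequence of waves. If displaced viruses cannot re-invade, all these solutions converge to one periodic orbit. When the viruses are ranked, so that a constant environment leaves a single winner, any subset containing that winner can be made the set of survivors without changing any next-generation matrix. In this case the survivor rule extends to non-periodic switching and, for homogeneous rates and a small sampling period, selects the vertices of a lower convex hull. In particular, one population, one resource and two seasons can support any number of viruses.

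## 1 Introduction

When several viruses compete for the same hosts, the basic question is which of them remain in circulation. In a well-mixed population with constant rates, the classical answer is the virus with the largest reproduction number [3]. Many pathogens, however, are seasonal and can persist outside their hosts. Networked SIWS models describe this persistence through *resources*, such as water or surfaces. They were studied for one virus in [12] and for competing viruses in [8].

Cui, Liu, Jardón-Kojakhmetov and Cao [5] combined multiple viruses, multiple resources and time-varying rates in one discrete-time model. Their time-varying theorems cover two situations. Either all viruses are subcritical for the worst-case rates, or all but one are, and the remaining virus has symmetric spreading matrices and a fixed endemic equilibrium. In both situations at most one virus survives. Competition among several supercritical viruses is left open, and slow switching is discussed only informally, for one virus [5, Section 3.4].

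Related work in ecology shows that fluctuations can sustain coexistence [2, 4]. For pathogens, coexistence through seasonality and off-season survival has been studied mainly for pairs of strains [1, 6]. In the opposite direction, Tung and Durrett [13] proved that two seasons cannot support three species in a well-mixed model without reservoirs.

Two earlier ideas are used below. Klausmeier [9] formally approximates slowly forced communities by jumps between equilibria. Kraut and Bovier [10] rigorously describe one passage through such equilibria, for Lotka–Volterra systems with rare mutations, by a race between exponentially small populations. Our recursion has the form of their race. Here the race repeats indefinitely at fixed parameter values, and each outcome sets the next starting positions. We prove that it forgets the initial condition and decides survival exactly.

The paper makes four contributions, all for weak, slowly decaying resources and long seasons, under Assumptions 1–4 below.

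1. For periodic seasons, we identify the survivors and the order and duration of their waves, for any numbers of nodes, resources and viruses.
2. When displaced viruses cannot re-invade, we prove global convergence to a unique periodic orbit.
3. For ranked viruses, we show that $2^{l-1}$ different outcomes among $l$ viruses are compatible with identical next-generation matrices. For homogeneous rates and a small sampling period, we obtain a convex hull rule.
4. For ranked viruses, we remove periodicity from the characterization of the survivors.

Section 2 describes the model and Section 3 states the main results. Section 4 treats non-periodic switching, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendix.

*Notations:* We write $[l]=\{1,\dots,l\}$, $|\cdot|$ for the 1-norm, and $\rho$ for the spectral radius. Vector and matrix inequalities are entrywise. A matrix is Schur if its spectral radius is less than one.

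## 2 Preliminaries and Model Description

### 2.1 Preliminaries

A *complete orbit* of a map $f$ is an orbit defined for all $t\in\mathbb Z$. An *$r$-pseudo-orbit* satisfies $|x(t+1)-f(x(t))|\le r$. Besides the Perron–Frobenius theorem, we use two known facts.

**(F1)** [11]. Consider $x(t+1)=(I-hD+h(I-\operatorname{diag}x(t))B)x(t)$ on $[0,1]^n$. Let $D$ be positive diagonal, $B\ge0$ irreducible and $h(D+B)\mathbf 1\le\mathbf 1$. If $\rho(D^{-1}B)>1$, a unique positive equilibrium attracts every nonzero state.

**(F2)** [7]. For a continuous map on a compact metric space, the $\alpha$-limit set of a complete orbit is nonempty, compact and invariant. Any two of its points are joined inside it by $r$-pseudo-orbits, for every $r>0$. Hence, if it contains an equilibrium that is asymptotically stable relative to it, it consists of that point.

### 2.2 Model Description

There are $l$ viruses, $n$ population nodes and $m\ge1$ resources. Virus $k$ has prevalences $x^k\in\mathbb R^n$ and pathogen concentrations $w^k\in\mathbb R^m$, and we set $z^k=(x^k,w^k)$. The season is $q=+$ (high) or $q=-$ (low). Define

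$$S(x)=I-\sum_{a=1}^l\operatorname{diag}(x^a),\qquad M_q^k(x)=I-hD_q^k+hS(x)B_q^k,$$

where $h$ is the sampling period. The model of [5] reads

$$
\begin{aligned}
x^k(t+1)&=M_q^k(x(t))\,x^k(t)+\eta h\,S(x(t))B_{w,q}^k\,w^k(t),\\
w^k(t+1)&=w^k(t)+\varepsilon h\big(-D_{w,q}^k w^k(t)+C_{w,q}^k x^k(t)\big),
\end{aligned}\tag{1}
$$

with $q=q(t)$. We have made two scale factors explicit: $\eta$ is the strength of transmission from the resources, and $\varepsilon$ is the speed of their kinetics. In the notation of [5],

$$B_f^k=\begin{bmatrix}B_q^k&\eta B_{w,q}^k\\ \varepsilon C_{w,q}^k&0\end{bmatrix},\qquad D_f^k=\begin{bmatrix}D_q^k&0\\0&\varepsilon D_{w,q}^k\end{bmatrix}.$$

We call $(D_f^k)^{-1}B_f^k$ the next-generation matrix. Virus $k$ is *present* if $z^k\ne0$.

Cycle $\nu=0,1,\dots$ consists of a high season of $T_+^\nu$ steps followed by a low season of $T_-^\nu$ steps. We assume $bT\le T_\pm^\nu\le T$ for a fixed $b>0$. Fix $\phi\in(0,1)$. The *periodic case* is $T_-^\nu=\lfloor\phi T\rfloor$ and $T_+^\nu=T-\lfloor\phi T\rfloor$, for which we take $b=\min(\phi,1-\phi)/2$.

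All data except $\varepsilon$, $\eta$ and the season lengths are fixed. The letters $c,C$ denote positive constants depending only on these data. We work in the regime

$$0<\varepsilon,\eta\le\varepsilon_0,\qquad \varepsilon T\ge\Gamma/\varepsilon_0,\qquad\Gamma:=\log\frac1{\varepsilon\eta},\tag{2}$$

where $\varepsilon_0$ is small. Thus a season exceeds the environmental lifetime of the pathogens by at least a logarithmic factor.

### 2.3 Technical Assumptions

**Assumption 1.** For all $k$ and $q$:

- $D_q^k$ and $D_{w,q}^k$ are positive diagonal, and $B_q^k\ge0$ is irreducible.
- $B_{w,q}^k\ge0$ has no zero column, and $C_{w,q}^k\ge0$ has no zero row.
- Every entry of $h(D_q^k+\sum_aB_q^a)\mathbf 1$ is less than one.

**Assumption 2.** $\rho((D_-^k)^{-1}B_-^k)<1$ for all $k$. Equivalently, each $M_-^k(0)$ is Schur.

Choose $w_{\max}$ with $C_{w,q}^k\mathbf 1\le w_{\max}D_{w,q}^k\mathbf 1$ for all $k,q$. Let $\mathcal X=\{x\ge0:\sum_kx^k\le\mathbf 1\}$. Solutions start in $\mathcal D=\mathcal X\times[0,w_{\max}]^{lm}$.

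**Lemma 1.** *Under Assumption 1, for small $\varepsilon,\eta$, the set $\mathcal D$ is positively invariant and $S(x(t))\ge cI$ for $t\ge1$. Each step multiplies $|z^k|$ by a factor in $[c,C]$. For $t\ge n+2$ and all $i,j,k$,*

$$x_i^k(t)\ge c\big(|x^k(t)|+\eta|w^k(t)|\big),\qquad w_j^k(t+1)\ge(1-C\varepsilon)w_j^k(t)+c\varepsilon|x^k(t)|,\tag{3}$$

*and every coordinate of $z^k(t)$ is at least $c\varepsilon\eta|z^k(t)|$.*

**Proof.** See Appendix 7.1.

The next assumption concerns only the time-invariant SIS map without resources, $f(x)^k=M_+^k(x)x^k$ on $\mathcal X$. The viruses present at an equilibrium $E$ of $f$ are its *residents*. Set

$$\lambda_k(E)=h^{-1}\log\rho(M_+^k(E)),\qquad g_k(E)=\max\{\lambda_k(E),0\}.$$

Residents have $\lambda_k(E)=0$. The *subsystem $K$* is obtained by setting $x^k=0$ for $k\notin K$.

**Assumption 3.**

- For each $K\subseteq[l]$, the subsystem $K$ has an equilibrium $E_K$ at which its Jacobian is Schur. This equilibrium attracts all states in which exactly the viruses of $K$ are present. Moreover, $E_{[l]}\ne0$.
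- $\lambda_k(E)\neq0$ whenever $k$ is not resident at $E$.
- Every non-constant complete orbit runs from an equilibrium $E$ to an equilibrium $E'$. The transitive relation $E\prec E'$ generated by these pairs has no cycles.

**Remark 1 (Interpretation of the assumptions).** Assumption 2 says that no virus can sustain itself in the low season. Assumption 3 says that the time-invariant competition is decided independently of the initial prevalences. It allows coexistence equilibria and different contact layers for different viruses. Proposition 3 verifies it for two explicit classes. Unlike [5], we require each human contact layer to be strongly connected.

Every equilibrium of $f$ is some $E_K$. Write $E_*=E_{[l]}$, and let $K_*$ be its set of residents.

**Lemma 2.** *Under Assumptions 1 and 3, an equilibrium $E$ whose residents lie in $K$ equals $E_K$ if and only if $g_k(E)=0$ for all $k\in K$. Consequently, $E_K=E_*$ if and only if $K\supseteq K_*$, and every $E\ne E_*$ has $g_k(E)>0$ for some $k\in K_*$.*

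**Proof.** See Appendix 7.2.

## 3 Main Results

### 3.1 The Emergence Race

Let $d_q^k$ be the smallest diagonal entry of $D_{w,q}^k$. Define the *debt* of virus $k$ by

$$p_k=\begin{cases}\phi\,d_-^k,&k\in K_*,\\ \phi\,d_-^k+(1-\phi)\,d_+^k,&k\notin K_*.\end{cases}$$

It measures the logarithmic loss of stored pathogen over one cycle. A virus outside $K_*$ also loses pathogen during most of the high season, because its hosts are occupied.

Start from $K_0=\emptyset$ and $p_k^0=p_k$. As long as $E_{K_i}\ne E_*$, put

$$
\begin{gathered}
\tau_i=\min_{k:\,g_k(E_{K_i})>0}\frac{p_k^i}{g_k(E_{K_i})},\qquad k_{i+1}=\text{the minimizer},\\
K_{i+1}=K_i\cup\{k_{i+1}\},\qquad p_k^{i+1}=p_k^i-\tau_i\,g_k(E_{K_i}).
\end{gathered}\tag{4}
$$

**Assumption 4.** Each minimizer in (4) is unique.

This holds for all debt vectors outside finitely many hyperplanes, and it gives $p_k^i>0$ for $k\notin K_i$. By Lemma 2, the recursion stops after $R\le l$ stages, and $k_i$ is resident at $E_{K_i}$. Define

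$$\mathcal K=K_R,\qquad u_i=\tau_0+\dots+\tau_{i-1}\quad(0\le i\le R),\qquad u_{R+1}=\infty.$$

### 3.2 Endemic Behaviour

**Theorem 1.** *Suppose that Assumptions 1–4 hold and the seasons are periodic. For every $\kappa>0$ there is $\varepsilon_0>0$ such that, under (2), every solution in which the viruses of $\mathcal K$ are initially present has the following properties.*

*i) If $k\notin\mathcal K$, then $z^k(t)\to0$ exponentially.*

*ii) If $k\in\mathcal K$, every coordinate of $z^k$ eventually stays above $e^{-C\varepsilon T}$. In every sufficiently late high season, $x^k(t)\ge c\mathbf 1$ at some time.*

*iii) In every sufficiently late high season, with $t$ counted from its start,*

$$|x(t)-E_{K_i}|\le\kappa\quad\text{whenever}\quad u_i\le\frac t{\varepsilon T}<u_{i+1},\quad 0\le i\le R,$$

*except for at most $\kappa\varepsilon T$ values of $t$.*

**Proof.** See Appendix 7.4.

The constant $\varepsilon_0$ does not depend on the initial condition. The set $\mathcal K$ does not depend on $\eta$, $B_w$ or $C_w$, so the effect of the resources persists however weak they are, provided the seasons satisfy (2).

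We say that there is *no re-invasion* if $g_k(E')=0$ whenever $k$ is resident at some $E\prec E'$.

**Theorem 2.** *Suppose that Assumptions 1–4 hold, the seasons are periodic and there is no re-invasion. For small $\varepsilon_0$, under (2), system (1) has exactly one $T$-periodic solution in which all viruses of $\mathcal K$ are present. It is locally exponentially stable and attracts every solution in which these viruses are initially present.*

**Proof.** See Appendix 7.5.

### 3.3 Ranked Viruses and Reproduction Numbers

Call the viruses *ranked* if $\rho((D_+^1)^{-1}B_+^1)>1$ and one of the following holds.

- (a) For each $k<l$, $B_+^k\le B_+^{k+1}$ and $D_+^k\ge D_+^{k+1}$, and these are not both equalities.
- (b) $n=1$, and the ratios $B_+^k/D_+^k$ increase strictly with $k$.

In this case write $E_j=E_{\{j\}}$ and $E_0=0$.

**Proposition 3.** *Under Assumption 1, ranked viruses satisfy Assumption 3 with $E_K=E_{\max K}$. Moreover, $g_k(E_j)>0$ exactly when $k>j$, and there is no re-invasion. If (a) holds in both seasons and $\eta=0$, then $x^l(0)\neq0$ implies that all other viruses die out, under every switching signal.*

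**Proof.** See Appendix 7.6.

Thus $K_*=\{l\}$ for ranked viruses. With both seasons and resources, the other viruses can survive in any combination.

**Corollary 4.** *Let the viruses be ranked and let Assumptions 1–2 hold.*

*i) Every set containing $l$ equals $\mathcal K$ on a nonempty open set of debt vectors satisfying Assumption 4. These debts can be realized without changing any next-generation matrix in either season.*

*ii) Let $g_{\max}$ and $g_{\min}$ be the extreme values of $g_k(E_j)$ over $0\le j<k\le l$. If $p_{k+1}>(g_{\max}/g_{\min})\,p_k$ for all $k<l$, then Assumption 4 holds and $\mathcal K=[l]$.*

**Proof.** See Appendix 7.7.

By Theorem 2, each of these $2^{l-1}$ outcomes occurs, in the regime (2), on a periodic orbit attracting all positive solutions. The time-varying reproduction numbers $\rho((D_f^k)^{-1}B_f^k)$ suggested in [5] therefore do not determine the survivors. For homogeneous rates, one more number per virus suffices.

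**Corollary 5 (Convex hull rule).** *Let the viruses be ranked and let Assumptions 1–2 hold. Suppose that $B_+^k=\beta_kA$ and $D_+^k=\delta_kI$, with $\rho(A)=1$. Suppose also that no three of the points*

$$P_0=(1,0),\qquad P_k=\Big(\frac{\delta_k}{\beta_k},\frac{p_k}{\beta_k}\Big),\quad k\in[l],$$

*are collinear. For all sufficiently small $h$, Assumption 4 holds, and $k\in\mathcal K$ if and only if $P_k$ is a vertex of the lower convex hull of these points. As $h\to0$, the times $u_1,\dots,u_R$ converge to the absolute slopes of its edges.*

**Proof.** See Appendix 7.7.

## 4 Extension to Non-periodic Switching

For ranked viruses, the survivors depend on the switching signal only through the long-run fraction of low-season steps. Survival now means recurrent outbreaks, since a virus may miss some seasons.

**Theorem 6.** *Let the viruses be ranked and let Assumptions 1, 2 and 4 hold. For every $b\in(0,1)$ and $\kappa>0$ there is $\varepsilon_0>0$ such that the following holds under (2). Take any season lengths in $[bT,T]$ for which the fraction of low-season steps tends to $\phi$, and any solution in which the viruses of $\mathcal K$ are initially present.*

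*i) Every virus outside $\mathcal K$ dies out exponentially.*

*ii) The times at which $|x(t)-E_{k_i}|\le\kappa$ have lower density at least $\varepsilon(\tau_i-\kappa)$ for $1\le i<R$, and at least $1-\phi-\kappa$ for $i=R$.*

**Proof.** See Appendix 7.8.

In particular, the theorem applies almost surely to stationary ergodic season lengths in $[bT,T]$ with low-season fraction $\phi$.

## 5 Examples

Take any strongly connected network with $\rho(A)=1$, one resource and $\delta_k=1$. The values below are computed from (4) in the limit $h\to0$.

**Any number of viruses.** Let $\beta_k=k+1$ and $p_k=k(k+1)$. All points $P_k$ lie on the strictly convex curve $\sigma\mapsto1/\sigma-1$. Hence all $l$ viruses survive, and $u_k=k(k+1)$. This includes $n=1$.

**Exclusion of an intermediate virus.** Let $\beta=(2,3,4,8)$ and $p=(1,4,5,16)$.

| Equilibrium | Rates $g_k$ | Remaining debts | $\tau_i$ | Next virus |
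|---|---|---|---|---|
| $E_0$ | $(1,2,3,7)$ | $(1,4,5,16)$ | 1 | 1 |
| $E_1$ | $(0,\tfrac12,1,3)$ | $(0,2,2,9)$ | 2 | 3 |
| $E_3$ | $(0,0,0,1)$ | $(0,1,0,3)$ | 3 | 4 |

Virus 2 dies out although its high-season reproduction number exceeds that of virus 1. If $p_2$ is lowered to $5/2$, all four survive, with $(u_1,\dots,u_4)=(1,2,5,6)$.

## 6 Conclusion and Discussion

Under Assumptions 1–4 and in the regime (2), a finite recursion decides the outcome of periodic competition in the multi-virus SIWS model. For ranked viruses it also covers non-periodic switching. A weaker virus survives if enough of its pathogen is stored for it to cause a wave before its competitors recover from the low season.

The constant $\varepsilon_0$ comes from a compactness argument and is not explicit. The results do not cover strong transmission through the resources or gradually changing seasons. Prevalences between waves are exponentially small, so stochastic extinction in finite populations needs a separate study.

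## 7 Appendix

We omit the season index when it is clear. A superscript $+$ on a state denotes its next value.

### 7.1 Proof of Lemma 1

Put $F^k=B^kx^k+\eta B_w^kw^k$ and $s_i=1-\sum_kx_i^k$. For small $\eta$, Assumption 1 gives $h\sum_kF_i^k\le1-c$. Hence

$$s_i^+=s_i\Big(1-h\sum_kF_i^k\Big)+h\sum_kD_{ii}^kx_i^k\ge c.$$

For small $\varepsilon$, (1) has the form $z^k(t+1)=\mathcal M^k(t)z^k(t)$, where $\mathcal M^k(t)$ is bounded and nonnegative with diagonal at least $c$. This gives nonnegativity and the one-step bounds. The choice of $w_{\max}$ completes the proof of invariance.

Let $Q=|x^k|+\eta|w^k|$, so that $Q^+\le CQ$. Since $B_w^k$ has no zero column, $|x^k(t+1)|\ge cQ(t)$ for $t\ge1$. For $t\ge1$, the matrices $M^k(x(t))$ are irreducible with positive diagonal, and their nonzero entries are at least $c$. A product of $n-1$ of them therefore has all entries at least $c$. Thus

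$$x_i^k(t+n)\ge cQ(t)\ge cQ(t+n).$$

This is the first inequality in (3). The second follows because $C_w^k$ has no zero row. For the same reason, $w_j^k(t+1)\ge c\varepsilon Q(t)\ge c\varepsilon\eta|z^k(t+1)|$ for $t\ge n+1$. ∎

### 7.2 Proof of Lemma 2

The Jacobian of the subsystem $K$ at $E$ is block triangular. Its resident block is Schur by Assumption 3, and its other diagonal blocks are the matrices $M_+^k(E)$. So it is Schur exactly when $g_k(E)=0$ for all $k\in K$. In that case $E$ attracts nearby states in which all of $K$ is present, so $E=E_K$. The converse follows from Assumption 3.

Applying this to $E_*$ gives the second claim. Finally, if $g_k(E)=0$ for all $k\in K_*$, let $K$ consist of $K_*$ and the residents of $E$. Then $E=E_K=E_*$. ∎

### 7.3 Behaviour Within a Season

**Lemma 3.** *For each small $r>0$ there is $N$ such that, for small $\varepsilon,\eta$, every cycle of every solution consists of at most $N$ transition steps and of disjoint intervals called stays. On a high-season stay, $|x(t)-E|\le r$ for one equilibrium $E$, and successive equilibria increase strictly for $\prec$. The low season has at most one stay, on which $|x(t)|\le r$.*

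**Proof.** In the high season, $x(t)$ is a $C\eta$-pseudo-orbit of $f$. Take $r$ so small that the closed $r$-balls around the equilibria are disjoint and an $r$-pseudo-orbit cannot jump between them.

We claim that some $r'\in(0,r)$ has the following property. If an $r'$-pseudo-orbit starts within $r'$ of $E$, ends within $r'$ of $E'$, and at some time lies outside all the open $r$-balls, then $E\prec E'$.

Otherwise, take counterexamples with $r'\to0$ and fixed $E,E'$. Extend them by the constant $E$ in the past and $E'$ in the future, and centre each at its first exit from the ball of $E$. A subsequence converges pointwise to a non-constant complete orbit whose past lies in the closed ball of $E$. This orbit runs from $E$ to some $E^{(1)}\succ E$, and from some time on it remains within $r/2$ of $E^{(1)}$.

If infinitely many of the pseudo-orbits remain in the ball of $E^{(1)}$ from that time on, then $E'=E^{(1)}$. Otherwise their next exit times tend to infinity, and centring at those times gives a connection from $E^{(1)}$ to some $E^{(2)}$. Since there are no cycles, this process ends at $E'$. Thus $E\prec E'$, which proves the claim.

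Every orbit of $f$ converges. By compactness there is $N'$ such that, for small $\eta$, any $N'$ consecutive high-season steps include a visit within $r'$ of an equilibrium. Define the stay at $E$ to run from the first to the last such visit to $E$. By the claim, it remains in the $r$-ball of $E$, and the stays are ordered. The gaps have at most $N'$ steps each.

In the low season, $(x^k)^+\le M_-^k(0)x^k+C\eta\mathbf 1$, and Assumption 2 gives the last statement. ∎

We also count the first $n+2$ steps of a solution as transition steps, so that (3) holds on all stays. Since $E_*$ is stable, it is maximal for $\prec$. A stay at $E_*$ is therefore the last stay of its high season.

**Lemma 4.** *Given $\kappa>0$, let $r,\varepsilon,\eta$ be small. Consider a present virus $k$ over $\tau$ consecutive steps of a stay.*

*i) If $k$ is resident, then $x^k\ge c\mathbf 1$ and $|z^k|\le C$.*

*ii) If $\lambda_k(E)>0$, then $\log|z^k|$ changes by $h\lambda_k(E)\tau$, with error at most $h\kappa\tau+C\Gamma$. Moreover, $\sum_t|x^k(t)|\le Cr$.*

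*iii) If $\lambda_k(E)<0$, or the season is low, then $\log|z^k|$ changes by $-\varepsilon hd_q^k\tau$, with error at most $\varepsilon h\kappa\tau+C\Gamma$. Moreover, $|x^k|$ grows by at most a factor $C$, and the product of the matrices $M^k(x(t))$ has norm at most $C\gamma^\tau$ for a fixed $\gamma<1$.*

**Proof.** Part i) holds because residents are positive at every node.

For the other parts, let $\pi$ be a positive left Perron vector of $M_q^k(E)$, with eigenvalue $a$, where $E=0$ in the low season. Put $\mu=\pi^\top x^k$. On the stay,

$$(a-Cr)\mu\le\mu^+\le(a+Cr)\mu+C\eta|w^k|,\qquad |w^k|^+\le(1-\varepsilon hd_q^k)|w^k|+C\varepsilon\mu.$$

If $a>1$, then $\mu+|w^k|$ grows per step by at most the factor $a+C(r+\varepsilon+\eta)$. Also, $\mu$ grows by at least the factor $a-Cr>1$, and $\mu\ge c\eta|z^k|$. These bounds give the growth estimate. Since $\mu\le Cr$, they also give the bound on the sum.

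If $a<1$, the bound on products follows from $\pi^\top M^k(x)\le(a+Cr)\pi^\top$. For a large fixed $C_1$, each step multiplies $|w^k|+C_1\varepsilon\mu$ by at most $1-\varepsilon hd_q^k+C\varepsilon\eta$. Each step multiplies the most slowly decaying resource by at least $1-\varepsilon hd_q^k$. By Lemma 1, the logarithms of both quantities are within $C\Gamma$ of $\log|z^k|$.

Finally, fix a small $c_1>0$. For small $\eta$, the displayed inequalities preserve each set $\{\mu\le Q,\ \eta|w^k|\le c_1Q\}$. By (3), we can take $Q\le C|x^k|$ at the initial step. ∎

### 7.4 Proof of Theorem 1

Choose in turn a small $\kappa$, a radius $r\le\kappa$ for Lemma 4, the number $N$ of Lemma 3, and $\varepsilon_0\le\kappa$ so small that both lemmas apply and $(N+\Gamma)/(\varepsilon T)\le\kappa$. The constants in $O(\cdot)$ depend only on the fixed data. Absent viruses remain absent and are omitted.

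Define the *depth* of virus $k$ by

$$\xi_k(t)=-\frac{\log|z^k(t)|}{\varepsilon hT}.$$

We always have $\xi_k\ge-O(\kappa)$, and $\xi_k=O(\kappa)$ on stays where $k$ is resident.

For an interval within a high season, let $\ell_E$ be the number of its steps in the stay at $E$, divided by $\varepsilon T$. Let $\theta=\sum_{E\ne E_*}\ell_E$. By Lemmas 1 and 4, the change of depth over the interval is

$$\Delta\xi_k=-\sum_Eg_k(E)\ell_E+\mathbf 1_{\{k\notin K_*\}}\,\varepsilon d_+^k\ell_{E_*}+O(\kappa(1+\theta)).\tag{5}$$

Here we used $\varepsilon\le\kappa$ and $\varepsilon\ell_{E_*}\le1$. Over a low season, $\Delta\xi_k=d_-^kT_-^\nu/T+O(\kappa)$.

**Step 1: every late high season reaches $E_*$.** This step does not use periodicity. Let $\Xi=\sum_{k\in K_*}\xi_k$. By Lemma 2 and (5), over a high season,

$$\Delta\Xi\le-c\theta+O(\kappa).\tag{6}$$

If there is no stay at $E_*$, then $\theta\ge b/(2\varepsilon)$, and $\Xi$ falls by at least one over the cycle. Since $\Xi$ is bounded below, some cycle has a stay at $E_*$. The next cycle then starts with $\Xi\le C$. By (6) it has $\theta\le C$, so it too has a stay at $E_*$. The same holds for all later cycles, which we call *regular*.

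In a regular cycle, count time from its start. Let $G_k(t)=\sum_Eg_k(E)\ell_E$, computed on $[0,t)$, and let $G_k\le C$ be its value for the whole high season. Say that $k$ *emerges* at the start of the first stay in which it is resident. Write $\xi_k$ and $\xi_k'$ for its depths at the start of this cycle and the next. Then (5) gives

$$G_k\le\xi_k+O(\kappa),\tag{7}$$

$$G_k(t)=\xi_k+O(\kappa)\quad\text{if $k$ emerges at $t$},\tag{8}$$

$$\xi_k'=\xi_k-G_k+p_k(\nu)+O(\kappa),\tag{9}$$

where $p_k(\nu)=(d_-^kT_-^\nu+\mathbf 1_{\{k\notin K_*\}}d_+^kT_+^\nu)/T$.

In the periodic case, $p_k(\nu)=p_k+O(\kappa)$. We obtain three consequences.

- (A) Always $\xi_k'\ge p_k-O(\kappa)$.
- (B) If $k$ emerges, then $\xi_k'=p_k+O(\kappa)$.
- (C) After $k$ emerges, the stays with $g_k(E)>0$ have total scaled length $O(\kappa)$.

**Step 2: the order of emergence.** We prove the following by induction on $i$, for all sufficiently late cycles. The viruses $k_1,\dots,k_i$ emerge at times $t_1<\dots<t_i$, strictly before all others. Moreover, with $t_0=0$, each interval $[t_a,t_{a+1})$ with $a<i$ has $\ell_{E_{K_a}}=\tau_a+O(\kappa)$, and $\ell_E=O(\kappa)$ for all other $E$.

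For $i=0$ there is nothing to prove. Assume the statement for some $i<R$. Since $K_*\not\subseteq K_i$, a virus outside $K_i$ emerges. Let $t_{i+1}$ be the first time this happens.

All residents during $[t_i,t_{i+1})$ lie in $K_i$. By Lemma 2 and (C), the stays in this interval at equilibria other than $E_{K_i}$ have scaled length $O(\kappa)$. Let $\tau$ be the scaled length at $E_{K_i}$. Then, for every $k$,

$$G_k(t_{i+1})=p_k-p_k^{i+1}+(\tau-\tau_i)\,g_k(E_{K_i})+O(\kappa).\tag{10}$$

Call the cycle *bad* if some $j\notin K_{i+1}$ emerges at $t_{i+1}$. In a bad cycle, (8), (A) and (10) give

$$(\tau-\tau_i)\,g_j(E_{K_i})\ge p_j^{i+1}-O(\kappa)\ge c,$$

so $\tau\ge\tau_i+c$. For $k=k_{i+1}$ we have $p_k^{i+1}=0$ and $g_k(E_{K_i})>0$, hence $G_k\ge p_k+c$. By (7) and (9), a bad cycle therefore satisfies

$$\xi_k\ge p_k+c,\qquad\xi_k'\le\xi_k-c,\qquad k=k_{i+1}.\tag{11}$$

Depths are bounded below, so some late cycle is not bad. In that cycle $k_{i+1}$ emerges. By (B) and the first inequality in (11), the next cycle is not bad either, nor is any later one. Now (B), (8) and (10) give $\tau=\tau_i+O(\kappa)$. This completes the induction.

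**Step 3: conclusion.** By time $t_R$, all viruses of $K_*$ have emerged. By Lemma 2 and (C), the later high-season stays away from $E_*$ have scaled length $O(\kappa)$. Together with Step 2, this proves iii), after replacing $\kappa$ by a fixed fraction of itself.

It also gives $G_k=p_k-p_k^R+O(\kappa)$. For $k\notin\mathcal K$, (9) becomes

$$\xi_k'-\xi_k=p_k^R+O(\kappa)\ge c.$$

Depths vary by at most $C$ within a regular cycle, so i) follows. Each $k\in\mathcal K$ emerges in every late cycle and has depth at most $C$. Lemma 1 and Lemma 4 i) now give ii). ∎

### 7.5 Proof of Theorem 2

Let $\Phi$ be the period map. Let $U$ be the set of states in which the viruses outside $\mathcal K$ are absent and every coordinate of $z^k$, $k\in\mathcal K$, lies in

$$\big[e^{-\varepsilon hT(p_k+\sqrt\kappa)},\ e^{-\varepsilon hT(p_k-\sqrt\kappa)}\big].$$

A cycle starting in $U$ has $\theta\le C$ by (6), so (7)–(9) hold for it. The induction in Appendix 7.4 applies with errors $O(\sqrt\kappa)$, and (11) shows that the cycle is not bad at any stage. Thus every $k\in\mathcal K$ emerges and is resident for at least $c\varepsilon T$ steps. By (B) and Lemma 1, $\Phi(U)\subseteq U$.

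We show that $\Phi$ contracts $U$ in logarithmic coordinates. Let $(X^k,W^k)_{k\in\mathcal K}$ solve the variational equation along a cycle starting in $U$. Let $v^k(t)$ be the largest absolute ratio of a coordinate of $(X^k,W^k)$ to the corresponding coordinate of $z^k$. Assume $v^k(0)\le1$ for all $k$. We must prove $v^k(T)\le1/2$.

The variational equation is

$$(X^k,W^k)^+=\mathcal M^k(t)(X^k,W^k)+(e^k,0),\qquad e^k=-h\operatorname{diag}(F^k)\sum_aX^a.$$

Since $(x^k)^+\ge cF^k$, we have $|e_i^k(t)|\le C|X(t)|\,x_i^k(t+1)$.

**Step 1: the total sensitivity is bounded independently of $T$.** Put $Y(t)=1+\sum_{t'<t}|X(t')|$. Since $\mathcal M^k\ge0$, we have $v^k(t+1)\le v^k(t)+C|X(t)|$. Therefore

$$|X^k(t)|\le CY(t)|x^k(t)|,\qquad Y(t+1)\le CY(t).\tag{12}$$

By (2), $|W(0)|\le\varepsilon$. The inequality $|W|^+\le(1-c\varepsilon)|W|+C\varepsilon|X|$ then gives

$$|W(t)|\le C\varepsilon Y(t),\qquad\sum_{t'<t}|W(t')|\le CY(t).\tag{13}$$

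Consider a stay $[t_1,t_2)$. Let $X'$ collect the components $X^k$ with $\lambda_k(E)>0$, and let $X''$ collect the rest. In the low season take $X''=X$. By (12) and Lemma 4 ii), the sum of $|X'|$ over the stay is at most $CrY(t_2)$. Also,

$$(X'')^+=(J+O(r+\eta))X''+O(|X'|+\eta|W|),$$

where $J$ is Schur by Lemma 2 and Assumption 3, or by Assumption 2. Summing in a norm in which $J$ contracts, and using (12) and (13), we get

$$Y(t_2)\le CY(t_1)+C(r+\eta)Y(t_2).$$

For small $r,\eta$, this gives $Y(t_2)\le CY(t_1)$.

Now fix $\kappa$, $r$ and $N$, and allow the constants below to depend on them. There are boundedly many stays and transition steps, so

$$Y(T)\le C.\tag{14}$$

**Step 2: the resources average out the perturbation.** Fix $k\in\mathcal K$. Let $t_e$ be its emergence time and $t_*$ the end of its last stay as a resident. Then $t_*-t_e\ge c\varepsilon T$.

Since there is no re-invasion, every stay after $t_e$ falls under Lemma 4 i) or iii). By (3), a transition step multiplies $|x^k|$ by at most $C$. Hence $|x^k(t)|\le C|x^k(t')|$ for $t_e\le t'\le t\le T$.

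Let $L=\min(t_*-t_e,\lfloor1/\varepsilon\rfloor)$, which tends to infinity uniformly as $\varepsilon_0\to0$. Let $\omega(t)=\min_jw_j^k(t)$. Iterating (3) over the last $L$ steps gives

$$\omega(t)\ge cL\varepsilon|x^k(t)|,\qquad t_*\le t\le T.\tag{15}$$

Define $\hat X$ by $\hat X(t_*)=X^k(t_*)$ and $\hat X^+=M^k(x(t))\hat X+e^k$. After $t_*$, all stays fall under Lemma 4 iii), so products of the matrices $M^k$ decay geometrically. We also have

$$|\hat X(t_*)|\le C|x^k(t_*)|,\qquad|e^k|\le C|X||x^k|,\qquad\omega^+\ge(1-C\varepsilon)\omega.$$

With (15), these give, for a fixed $\gamma<1$,

$$\psi(t):=\frac{\varepsilon|\hat X(t)|}{\omega(t)}\le\frac CL\Big(\gamma^{t-t_*}+\sum_{t_*\le t'<t}\gamma^{t-t'}|X(t')|\Big).\tag{16}$$

By (14), $\sum_t\psi(t)\le C/L$.

The remainder $\tilde Z=(X^k-\hat X,W^k)$ satisfies

$$\tilde Z^+=\mathcal M^k\tilde Z+(0,\varepsilon hC_w^k\hat X).$$

Its coordinatewise size relative to $z^k$ is at most $C/L$ at time $t_*$, by (13)–(15) and $|x^k(t_*)|\ge c$. This relative size increases by at most $C\psi(t)$ per step, so it is still at most $C/L$ at time $T$.

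It remains to bound $\hat X(T)$. In the second half of the low season, (12), (14) and Lemma 4 give $|X(t)|\le e^{C\Gamma-c\varepsilon T}$. Hence (16) gives $\psi(T)\le e^{C\Gamma-c\varepsilon T}$. Since $x_i^k(T)\ge c\eta\,\omega(T)$, we conclude that

$$v^k(T)\le\frac CL+\frac{C\psi(T)}{\varepsilon\eta}\le\frac CL+e^{C\Gamma-c\varepsilon T}\le\frac12$$

for small $\varepsilon_0$.

**Step 3: global convergence.** The set $U$ is a box in logarithmic coordinates, so $\Phi$ is a contraction on it and has a unique fixed point. By Theorem 1 i), (B) and Lemma 1, the limit set under $\Phi$ of every solution in question is a compact invariant subset of $U$. It is therefore that fixed point.

The Jacobian of $\Phi$ at the fixed point is block triangular, and its $\mathcal K$-block has spectral radius at most $1/2$. For $k\notin\mathcal K$, the block is the positive matrix $\prod_t\mathcal M^k(t)$. Suppose its spectral radius were at least one. Along a positive solution converging to the orbit, the left Perron projection of $z^k$ would then be multiplied by at least $1-o(1)$ per cycle. This contradicts Theorem 1 i). Hence the Jacobian is Schur. ∎

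### 7.6 Proof of Proposition 3

By (F1), each $E_j$ exists. Let $\bar x$ be its nonzero component. The single-virus Jacobian $J=M_+^j(E_j)-h\operatorname{diag}(B_+^j\bar x)$ is nonnegative, and $J\bar x$ is strictly below $\bar x$ in every coordinate. So $J$ is Schur.

Moreover, $\lambda_k(E_j)$ has the sign of $k-j$. This follows from strict monotonicity of the Perron root in case (a), and by direct calculation in case (b). Thus $E_j$ has a Schur Jacobian in the subsystem $[j]$.

Consider an orbit of $f$ whose highest present index is $j$. We show that it converges to $E_j$.

*Case (a).* For $k<j$ and $t\ge1$, the matrix $M^j(x(t))-M^k(x(t))$ is nonnegative and has an entry at least $c$. Products of $n-1$ step matrices have all entries at least $c$. Hence the products over $2n-1$ consecutive steps satisfy $\Pi^j\ge(1+c)\Pi^k$.

Since $x^j$ is bounded and eventually positive, $x^k\to0$. This comparison also proves the last claim of the proposition. The limit set is not $\{0\}$, because $\lambda_j(0)>0$. By (F1) it contains $E_j$, and stability gives convergence.

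*Case (b).* Write $\beta_k=B_+^k$, $\sigma_k=D_+^k/B_+^k$ and $s=1-\sum_kx^k$. Then

$$s^+-\sigma_j=(s-\sigma_j)\Big(1-h\sum_k\beta_kx^k\Big)+h\sum_k\beta_kx^k(\sigma_k-\sigma_j),$$

so $\{s\ge\sigma_j\}$ is positively invariant. If the orbit enters this set, $x^j$ increases to a positive limit. Then $s\to\sigma_j$, and the other viruses die out. Otherwise all $x^k$ decrease to an equilibrium with $s\le\sigma_j$, which must be $E_j$.

Finally, take a complete orbit with highest index $j$. Let $i\le j$ be the highest index present anywhere in its $\alpha$-limit set, with $i=0$ if there is none. That set lies in the subsystem $[i]$ and contains $E_i$, so it equals $\{E_i\}$ by (F2). If $i=j$, stability forces the orbit to be constant. Thus $E_i\prec E_j$ implies $i<j$, which excludes both cycles and re-invasion. ∎

### 7.7 Proof of Corollaries 4 and 5

*Corollary 4 i).* Let the desired set be $\{k_1<\dots<k_R=l\}$, put $k_0=0$, and choose any $\tau_0,\dots,\tau_{R-1}>0$. Take

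$$p_k=\sum_{i<R}\tau_i\,g_k(E_{k_i})$$

for $k$ in this set, and take $p_k$ strictly larger than this sum otherwise. At stage $i$, the unique minimizer in (4) is then $k_{i+1}$, and this remains true for nearby debts.

Multiplying $D_{w,q}^k$ and $C_{w,q}^k$ by one positive factor in both seasons multiplies $p_k$ by that factor. It leaves $(D_f^k)^{-1}B_f^k$ unchanged.

*Corollary 4 ii).* Suppose $K_a=[a]$ for $a\le i$. Through stage $i$, every virus $k>i$ repays its debt at rates in $[g_{\min},g_{\max}]$. Virus $i+1$ needs total time at most $p_{i+1}/g_{\min}$. Every $k>i+1$ needs at least $p_k/g_{\max}$, which is larger. Hence $k_{i+1}=i+1$.

*Corollary 5.* Write $P_k=(\sigma_k,a_k)$ for $0\le k\le l$. The equilibrium equation gives $\rho(S(E_j)A)=\sigma_j$. Therefore

$$\lambda_k(E_j)=h^{-1}\log\big(1+h\beta_k(\sigma_j-\sigma_k)\big)\longrightarrow\beta_k(\sigma_j-\sigma_k)\qquad(h\to0).$$

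Run (4) with the limiting rates and $k_0=0$. Induction gives, for $k>k_i$,

$$\frac{p_k^i}{\beta_k}=a_k-a_{k_i}-u_i(\sigma_{k_i}-\sigma_k),\qquad\text{so}\qquad u_{i+1}=\min_{k>k_i}\frac{a_k-a_{k_i}}{\sigma_{k_i}-\sigma_k}.$$

The minimizer is the next vertex of the lower convex hull to the left of $P_{k_i}$. It is unique because no three points are collinear. The finitely many strict inequalities in the recursion persist for small $h$. ∎

### 7.8 Proof of Theorem 6

Step 1 of Appendix 7.4 and equations (7)–(9) apply. Discard the finitely many cycles before the regular ones. Let $\ell_j^\nu$ be the scaled length of the stay at $E_j$ in cycle $\nu$, for $0\le j<l$.

For a large parameter $\Lambda$ and $s\ge0$, consider the cycles completed by time $\Lambda sT$. Let $\bar\xi_k(s)$ be the depth at the end of the last of them, divided by $\Lambda$. Let $y_j(s)$ be the sum of $\ell_j^\nu$ over them, divided by $\Lambda$.

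The increments per cycle are bounded, and each cycle has at least $2bT$ steps. Hence every sequence $\Lambda\to\infty$ has a subsequence along which these functions converge locally uniformly to Lipschitz limits. We keep the same names for the limits. They satisfy $\bar\xi_k(0)=0$, $\bar\xi_k\ge0$ and $\bar\xi_l\equiv0$. By (9), almost everywhere,

$$\dot{\bar\xi}_k=p_k-\sum_{j<k}g_k(E_j)\,\dot y_j+O(\kappa),\qquad\dot y_j\ge0.\tag{17}$$

By (8), a virus can emerge only from a bounded depth. So $\dot y_k=0$ wherever $\bar\xi_k>0$.

At a point $s>0$ of differentiability, list the indices with $\bar\xi_k(s)=0$ as $j_1<j_2<\dots$. This list ends with $l$, and $\dot{\bar\xi}_k(s)=0$ for all its members. Put $k_0=0$. We prove by induction on $i$ that, almost everywhere, $j_a=k_a$ and $\dot y_{k_{a-1}}=\tau_{a-1}+O(\kappa)$ for $1\le a\le i$.

Assume this for some $i<R$. For $k>k_i$, (17) gives

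$$\dot{\bar\xi}_k\le p_k^{i+1}-(\dot y_{k_i}-\tau_i)\,g_k(E_{k_i})+O(\kappa),\tag{18}$$

with equality up to $O(\kappa)$ when $k=j_{i+1}$. If $j_{i+1}\ne k_{i+1}$, this equality gives $\dot y_{k_i}\ge\tau_i+c$. Then (18) gives $\dot{\bar\xi}_{k_{i+1}}\le-c$.

In particular, $\bar\xi_{k_{i+1}}$ has negative derivative almost everywhere on the set where it is positive. It starts at zero, so it vanishes identically. Therefore $j_{i+1}=k_{i+1}$ almost everywhere, and the equality case of (18) gives $\dot y_{k_i}=\tau_i+O(\kappa)$. This completes the induction.

For $k\notin\mathcal K$, (17) now gives $\bar\xi_k(1)=p_k^R+O(\kappa)\ge c$. This holds for every subsequential limit, so the depth grows at least linearly, which proves i).

Likewise, $y_{k_i}(1)=\tau_i+O(\kappa)$ for $i<R$. The lower and upper densities of the stays at $E_{k_i}$ are therefore $\varepsilon(\tau_i+O(\kappa))$. Finally, all but $O(\varepsilon T)$ steps of each regular high season lie in the stay at $E_l$. Replacing $\kappa$ by a fixed fraction of itself proves ii). ∎
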